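\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\fX}{\mathfrak X}
\newcommand{\tX}{\tilde{\mathfrak X}}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\retr}{retr}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\len}{len}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

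\begin{document}

\title[Stochastic modified flows on every complete manifold]{Stochastic modified flows approximate Riemannian SGD on every complete manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Riemannian stochastic gradient descent; diffusion approximation; weak error; Markov semigroup; non-compact manifold}
\subjclass[2020]{Primary 62L20; Secondary 58J65, 60H10, 65K05}

\begin{abstract}
Gess, Kassing and Rana proved that their stochastic modified flow approximates Riemannian stochastic gradient descent with weak order two, under a hypothesis on the manifold that they left open for hyperbolic space. We show that every complete Riemannian manifold satisfies this hypothesis. The constant in our error bound is independent of curvature, injectivity radius and dimension. We also determine how many bounded derivatives of the gradient, the noise and the test function such a bound requires. There are exactly two minimal triples of integers, $(3,3,3)$ and $(4,2,4)$, whereas the earlier theorem uses $(5,5,4)$. With one more drift term the bound extends to retractions that are not of second order, and a local version holds without growth conditions on the objective.
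\end{abstract}

\maketitle

\section{Introduction}

Consider the task of minimizing a function $f:M\to\R$ on a Riemannian manifold when only random estimates of its gradient are available. The standard method is Riemannian stochastic gradient descent (RSGD) \cite{Bon}. In several applications the manifold is non-compact and negatively curved. Hierarchical data are embedded into hyperbolic space \cite{NK}, and the Fisher metric turns the family of univariate normal distributions into a hyperbolic plane.

For small learning rates, RSGD can be studied through continuous-time models. Gess, Kassing and Rana \cite{GKR} showed that the gradient flow is a weak approximation of order $1$, and they constructed a diffusion that is a weak approximation of order $2$. Both results restrict the geometry of $M$, and the restriction in the second one was not verified for the two examples above. In this work we remove the geometric assumptions from both results, and we find the least smoothness under which the second one holds in this generality.

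We first fix the setting; the notation is collected in Appendix~\ref{sec:notation}. Throughout, $M$ is a complete, connected, smooth Riemannian manifold, and $(\Xi,\mathcal G,\vartheta)$ is a probability space with separable $L^2(\vartheta)$. A square integrable random vector field $\tilde V:M\times\Xi\to TM$ is split into its mean and its noise,
\[
V(x)=\int_\Xi\tilde V(x,\xi)\,\vartheta(d\xi),\qquad G(x,\xi)=\tilde V(x,\xi)-V(x).
\]
In optimization $V=-\grad f$, but our upper bounds hold for general $V$. Given a retraction $\retr:TM\to M$, a learning rate $\eta>0$ and independent samples $\xi_1,\xi_2,\dots$ from $\vartheta$, RSGD is the Markov chain
\[
Z_n=\retr_{Z_{n-1}}\bigl(\eta\tilde V(Z_{n-1},\xi_n)\bigr),\qquad Z_0=x.
\]
We write $Z_n^\eta(x)$ when the parameters matter, and $z_t$ for the flow of $V$. Our first result is \cite[Theorem~3.1]{GKR} without its curvature bound.

\begin{theorem}[see Theorem~\ref{thm:order1}]
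Suppose that $V$ is bounded together with two covariant derivatives, that $\tilde V$ has bounded second moments, and that the retraction is uniform. Then, for $T>0$ and $g\in\cC^2_b(M)$,
\[
\sup_{x\in M}\max_{n\eta\le T}\bigl|\E[g(Z^\eta_n(x))]-g(z_{n\eta}(x))\bigr|\le C\eta .
\]
\end{theorem}

The second order model is the \emph{Riemannian stochastic modified flow} (RSMF)
\begin{equation}\label{eq:RSMF}
\begin{split}
dX_t&=(V+\eta B_1)(X_t)\,dt+\sqrt\eta\int_\Xi G(X_t,\xi)\circ W(d\xi,dt),\qquad X_0=x,\\
B_1&=\frac12\Bigl(a-\nabla_VV-\int_\Xi\nabla_GG\,d\vartheta\Bigr).
\end{split}
\end{equation}
Here $W$ is a cylindrical Wiener process on $L^2(\vartheta)$, and $a$ is the mean acceleration of the retraction, defined in \eqref{eq:a}. For second order retractions, such as the exponential map, $a=0$ and \eqref{eq:RSMF} is exactly the equation of \cite{GKR}. We say that the data have \emph{smoothness} $(k_1,k_2,k_3)$ if $V\in\fX_b^{k_1}(M)$, $G\in\tX_b^{k_2}(M)$ and $g\in\cC_b^{k_3}(M)$. Our main result reads as follows.

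\begin{theorem}[see Theorems~\ref{thm:order2} and~\ref{thm:sharp}]\label{thm:intro2}
Suppose that $\tilde V$ has bounded third moments, that the retraction is uniform with $a\in\fX^2_b(M)$, and that the data have smoothness $(3,3,3)$ or $(4,2,4)$. Then
\[
\sup_{x\in M}\max_{n\eta\le T}\bigl|\E[g(Z^\eta_n(x))]-\E[g(X^\eta_{n\eta}(x))]\bigr|\le C\eta^2,
\]
where $C$ depends only on $T$ and on the assumed bounds, and not otherwise on $M$. No such constant exists for a triple of integers that dominates neither $(3,3,3)$ nor $(4,2,4)$.
\end{theorem}

For comparison, \cite[Theorem~5.1]{GKR} requires smoothness $(5,5,4)$, a second order retraction, and a manifold of ``regularity $4$''. The last condition asks that SDEs with suitably bounded coefficients do not explode and that their semigroups are bounded on $\cC_b^4(M)$. It is verified in \cite{GKR} for manifolds that embed isometrically into a Euclidean space with a uniform tubular neighborhood and controlled projections. Hyperbolic space has no such embedding and is left as an open case in \cite[Section~6.3]{GKR}. Proposition~\ref{prop:reg} shows that every complete manifold has regularity of every order.

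The proof has two main ingredients. First, curvature enters the derivatives of the flow of a vector field $U$ only through the tensor $R(U,\cdot)\cdot$ and its covariant derivatives. By the Ricci identity and the pair symmetry of $R$, this tensor is a rearrangement of $\nabla^2U$. The assumptions on the coefficients therefore already control all the curvature that the flow encounters, and a weighted Lyapunov function turns this into bounds of every order. Second, for smoothness $(3,3,3)$ the drift of \eqref{eq:RSMF} is only $\cC^2$, so these bounds give only two derivatives of the semigroup. We show that its Hessian is nevertheless Lipschitz up to an error $O(\eta)$. This is enough, because one step of RSGD has length of order $\eta$.

Section~\ref{sec:retr} expands one step of RSGD. Section~\ref{sec:order1} treats deterministic flows and the order $1$ bound. Section~\ref{sec:SDE} contains the semigroup estimates, and Section~\ref{sec:order2} proves the order $2$ bound and its local version. Applications and counterexamples are given in Section~\ref{sec:examples}.

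\subsection{Overview of related work}
Stochastic modified equations for Euclidean SGD are due to Li, Tai and E \cite{LTE17,LTE19}. Feng, Li and Liu \cite{FLL} gave a semigroup proof and treated the sphere. The formulation with cylindrical noise comes from \cite{GKK}, and estimates that are uniform in time were obtained under convexity assumptions in \cite{FGLLL,BDE}. Cerrai, Li, Nair and Yoon \cite{CLNY} work in Hilbert spaces, and Oprea, Li and Yang \cite{OLY} in Wasserstein space. Both papers reach order $2$ with three derivatives of the test function, but they compare SGD with a Gaussian iteration in discrete time. Our telescoping argument is the usual one in this literature. For smoothness $(4,2,4)$ we apply it twice in order to expand around the gradient flow, an idea that goes back to error expansions such as \cite{TT,FGLLL}.

On manifolds, the closest result known to us is \cite{GKR}, whose framework we adopt. Discretizations of Riemannian diffusions are analyzed in \cite{BLST} for compact manifolds and in \cite{ZS} under extrinsic bounds. A drift correction for general retractions appears in the schemes of Nguyen and Sommer \cite{NS}.

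Driver \cite[Section~6]{Dri} estimates second derivatives of deterministic flows through the tensor $\nabla^2U+R(U,\cdot)\cdot$. This is the Lie derivative of the connection, and it is classical that it can be written without curvature \cite{Yano}. Higher derivatives of flows are bounded in \cite[Appendix~B]{Bth} when all derivatives of the curvature are bounded. For stochastic flows on non-compact manifolds we rely on the work of X.-M.~Li. Lemma~\ref{lem:complete} adapts her length argument for strong $1$-completeness \cite[Theorem~3.1]{Li94}, and she also introduced the use of this property to differentiate semigroups. See \cite[Section~7]{Li16} for higher derivatives under assumptions on the derivative flows.

\section{Retractions and One Step of RSGD}\label{sec:retr}

In Sections~\ref{sec:retr}--\ref{sec:order2}, unless stated otherwise, $c$ depends only on the order of differentiation, and $C$ may in addition depend on the time horizon $T$ and on the bound $K$ in the hypotheses. Dots over a curve in $M$ denote its velocity and the covariant derivatives of the velocity.

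\begin{definition}
A \emph{retraction} is a $\cC^2$-map $\retr:TM\to M$ with $\retr_x(0)=x$ and $D_0\retr_x=\mathrm{id}$ for all $x$. For $k\in\{2,3\}$, it is \emph{$(k,K)$-uniform} if it is $\cC^k$ and all curves $\gamma_t=\retr_x(tv)$ with $\|v\|=1$ satisfy
\[
\Bigl\|\frac{\nabla^j}{dt^j}\dot\gamma_t\Bigr\|\le K\qquad\text{for }0\le j\le k-1,\ 0\le t\le1.
\]
\end{definition}

For $v\in T_xM$ let $\acc_x(v)=\ddot\gamma_0$, where $\gamma_t=\retr_x(tv)$. This expression is quadratic in $v$. We set
\begin{equation}\label{eq:a}
a(x)=\int_\Xi\acc_x(\tilde V(x,\xi))\,\vartheta(d\xi),\qquad \fm_k=\sup_{x\in M}\int_\Xi\|\tilde V(x,\xi)\|^k\,\vartheta(d\xi).
\end{equation}
The uniform first order retractions of \cite[Definition~2.1]{GKR} are $(2,K)$-uniform for some $K$. The uniform second order retractions defined there are $(3,K)$-uniform and have $a=0$. We use the operators $Qu(x)=\E[u(Z_1^\eta(x))]$, $S_tu=u\circ z_t$ and
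\[
Au=\frac12(a-\nabla_VV)u+\frac12\int_\Xi\nabla^2u(G,G)\,d\vartheta .
\]
The generator of \eqref{eq:RSMF} is $L=V+\eta A$.

The next norm will replace the $\cC^3_b$-norm.

\begin{definition}
For $u\in\cC^2_b(M)$, let $[u]_\eta\in[0,\infty]$ be the least number such that
\[
\bigl|\nabla^2u(\Par_\gamma v,\Par_\gamma w)-\nabla^2u(v,w)\bigr|\le[u]_\eta\,(\len(\gamma)+\eta)
\]
for all $\cC^1$-curves $\gamma$ and all unit vectors $v,w$ at the initial point of $\gamma$. Put $\|u\|_{2,\eta}=\|u\|_2+[u]_\eta$.
\end{definition}

Note that $\|u\|_{2,\eta}\le2\|u\|_3$ for $u\in\cC^3_b(M)$.

\begin{lemma}\label{lem:SGDstep}
Let $0<\eta\le1$, $\|V\|_2\le K$ and $u\in\cC_b^2(M)$.
\begin{enumerate}
\item[(i)] If $\retr$ is $(2,K)$-uniform and $\fm_2\le K$, then $\|Qu-S_\eta u\|_0\le C\eta^2\|u\|_2$.
\item[(ii)] If $\retr$ is $(3,K)$-uniform and $\fm_3\le K$, then
\[
\|Qu-S_\eta u-\eta^2Au\|_0\le C\eta^3\|u\|_{2,\eta}.
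\]
\end{enumerate}
\end{lemma}

\begin{proof}
Along a curve we have $(u\circ\gamma)''=\nabla^2u(\dot\gamma,\dot\gamma)+\ddot\gamma u$. If $\dot\gamma$, $\ddot\gamma$ and $\frac{\nabla}{dt}\ddot\gamma$ are bounded by $C$, then $\dot\gamma_t$ and $\ddot\gamma_t$ are within $Ct$ of the parallel transports of their initial values. Hence
\begin{equation}\label{eq:modulus}
|(u\circ\gamma)''(t)-(u\circ\gamma)''(0)|\le C\|u\|_{2,\eta}(t+\eta).
\end{equation}
In case (ii), Taylor's formula along $t\mapsto\retr_x(tv/\|v\|)$ now gives
\[
\Bigl|u(\retr_xv)-u(x)-vu-\tfrac12\nabla^2u(v,v)-\tfrac12\acc_x(v)u\Bigr|\le C\|u\|_{2,\eta}\|v\|^2(\|v\|+\eta)
\]
for $\|v\|\le1$. The bound also holds for $\|v\|>1$, since then each term on the left is at most $C\|u\|_2\|v\|^2$. Take $v=\eta\tilde V(x,\xi)$ and integrate. Apply \eqref{eq:modulus} also to $t\mapsto z_t(x)$, whose acceleration is $\nabla_VV$. Up to errors of at most $C\eta^3\|u\|_{2,\eta}$, we obtain
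\begin{align*}
Qu&\approx u+\eta Vu+\frac{\eta^2}2\Bigl(\nabla^2u(V,V)+\int_\Xi\nabla^2u(G,G)\,d\vartheta+au\Bigr),\\
S_\eta u&\approx u+\eta Vu+\frac{\eta^2}2\bigl(\nabla^2u(V,V)+(\nabla_VV)u\bigr).
\end{align*}
This proves (ii). For (i), the bound $|(u\circ\gamma)''|\le C\|u\|_2$ shows in the same way that $Qu$ and $S_\eta u$ are both within $C\eta^2\|u\|_2$ of $u+\eta Vu$.
\end{proof}

\begin{remark}\label{rem:support}
Uniformity of the retraction is used only in this lemma, and only at points $x$ where $\tilde V(x,\cdot)$ does not vanish almost surely.
\end{remark}

\section{Order 1 Approximation without Curvature Bounds}\label{sec:order1}

\begin{theorem}\label{thm:order1}
Let $\retr$ be $(2,K)$-uniform, $\fm_2\le K$ and $\|V\|_2\le K$. For every $T>0$ there is $C=C(K,T)$ such that, for all $g\in\cC^2_b(M)$ and $\eta>0$,
\[
\sup_{x\in M}\max_{n\eta\le T}\bigl|\E[g(Z_n^\eta(x))]-g(z_{n\eta}(x))\bigr|\le C\|g\|_2\,\eta .
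\]
\end{theorem}

We need bounds on the derivatives of $z_t$. We derive them in a form that also applies to stochastic flows.

\subsection{Derivatives of a flow}
Let $T^0M=M$ and $T^kM=T(T^{k-1}M)$. The connection identifies a point of $T^kM$ with a point $x\in M$ together with vectors $y_I\in T_xM$, one for each non-empty $I\subset[k]=\{1,\dots,k\}$. The identification is inductive: the velocity of a curve $s\mapsto(x,(y_I))$ in $T^{k-1}M$ has the components
\[
x,\qquad y_I,\qquad y_{\{k\}}=\partial_sx,\qquad y_{I\cup\{k\}}=\frac{\nabla}{ds}y_I\qquad(\emptyset\ne I\subset[k-1]).
\]
We write $y$ for the whole point and abbreviate $y_{\{1,2\}}$ to $y_{12}$, and so on. We call $y$ \emph{simple} if $\|y_i\|\le1$ for all $i$ and $y_I=0$ for $|I|\ge2$.

For a function $g$ put $g^{(0)}=g$ and $g^{(k)}=dg^{(k-1)}:T^kM\to\R$. The chain rule becomes $(g\circ\phi)^{(k)}=g^{(k)}\circ T^k\phi$. Let $\cP(I)$ be the set of partitions of $I$. For $\pi=\{I_1,\dots,I_j\}$, ordered so that $\min I_1>\dots>\min I_j$, write $y_\pi=(y_{I_1},\dots,y_{I_j})$. Induction and the product rule give
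\begin{equation}\label{eq:faa}
g^{(k)}(y)=\sum_{\pi\in\cP([k])}\nabla^{|\pi|}g(y_\pi).
\end{equation}
In particular, $g^{(k)}(y)=\nabla^kg(y_k,\dots,y_1)$ at simple points.

If a vector field $U$ has the local flow $\phi_t$, its \emph{lift} $U^{(k)}$ is the vector field on $T^kM$ that generates $T^k\phi_t$. In charts it involves only the derivatives of $U$ up to order $k$. Pointwise statements about lifts can therefore be checked for smooth $U$.

Consider a rule $\Lambda$ that assigns to $U$ a $j$-linear, $TM$-valued tensor field $\Lambda[U]$. We say that $\Lambda$ has \emph{type $j$} if the form $\langle\Lambda[U](\cdot,\dots,\cdot),\cdot\rangle$ is a linear combination, with universal coefficients, of the forms obtained from $\langle\nabla^jU(\cdot,\dots,\cdot),\cdot\rangle$ by permuting its $j+1$ arguments. Then $\|\Lambda[U]\|\le c\|\nabla^jU\|$ with $c$ independent of the dimension, and $U\mapsto\nabla\Lambda[U]$ has type $j+1$.

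\begin{lemma}\label{lem:curv}
The tensor $(v,w)\mapsto R(U,v)w$ has type $2$, and $\|R(U,v)w\|\le2\|\nabla^2U\|\,\|v\|\,\|w\|$.
\end{lemma}

\begin{proof}
By pair symmetry and the Ricci identity,
\[
\langle R(U,v)w,w'\rangle=\langle R(w,w')U,v\rangle=\langle\nabla^2U(w,w')-\nabla^2U(w',w),v\rangle.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:structure}
There are rules $\Lambda_\pi$ of type $|\pi|$ such that the integral curves of $U^{(k)}$ satisfy $\dot x=U(x)$ and
\begin{equation}\label{eq:F}
\frac{\nabla}{dt}y_I=F_I[U]:=\sum_{\pi\in\cP(I)}\Lambda_\pi[U](y_\pi).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. An integral curve of $U^{(k)}$ is the $s$-derivative of a family of integral curves of $U^{(k-1)}$. Interchanging the derivatives in $s$ and $t$ gives
\begin{equation}\label{eq:recursion}
F_{\{k\}}[U]=\nabla_{y_k}U,\qquad F_{I\cup\{k\}}[U]=\frac{\nabla}{ds}F_I[U]+R(U,y_k)y_I .
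\end{equation}
The last term has the required form by Lemma~\ref{lem:curv}. So does each term of
\[
\frac{\nabla}{ds}\bigl(\Lambda_\pi[U](y_\pi)\bigr)=(\nabla_{y_k}\Lambda_\pi[U])(y_\pi)+\sum_l\Lambda_\pi[U](y_{I_1},\dots,y_{I_l\cup\{k\}},\dots,y_{I_j}).\qedhere
\]
\end{proof}

Differentiating \eqref{eq:F} once more along the integral curve, we get
\begin{equation}\label{eq:Fprime}
\begin{split}
\frac{\nabla^2}{dt^2}y_I=F_I'[U]:=\sum_{\pi\in\cP(I)}\Bigl(&(\nabla_U\Lambda_\pi[U])(y_\pi)\\
&+\sum_l\Lambda_\pi[U](y_{I_1},\dots,F_{I_l}[U],\dots,y_{I_j})\Bigr).
\end{split}
\end{equation}
These equations are homogeneous if $y_I$ is given the weight $|I|$. We therefore put $q=2\cdot k!$ and
\[
\rho_I(w)=\|w\|^{q/|I|},\qquad\cV_k(y)=1+\sum_I\rho_I(y_I),\qquad\nu=\cV_k^{1/q}.
\]
The exponents $q/|I|$ are even integers, so $\cV_k$ is smooth. At simple points, $\cV_k\le k+1$.

\begin{lemma}\label{lem:lyap}
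Pointwise on $T^kM$,
\[
|U^{(k)}\cV_k|\le c\,|U|_k\cV_k,\qquad|U^{(k)}U^{(k)}\cV_k|\le c\,|U|_{k+1}^2\cV_k,\qquad|g^{(k)}|^2\le c\,|g|_k^2\cV_k .
\]
\end{lemma}

\begin{proof}
With the derivatives of $\rho_I$ taken in the fibre at $y_I$,
\begin{equation}\label{eq:UV}
\begin{split}
U^{(k)}\cV_k&=\sum_ID\rho_I(F_I[U]),\\
U^{(k)}U^{(k)}\cV_k&=\sum_I\bigl(D\rho_I(F'_I[U])+D^2\rho_I(F_I[U],F_I[U])\bigr).
\end{split}
\end{equation}
We have $\|y_I\|\le\nu^{|I|}$, and hence $\|D^j\rho_I\|\le c\nu^{q-j|I|}$ for $j=1,2$. By \eqref{eq:F} and \eqref{eq:Fprime}, $\|F_I[U]\|\le c|U|_k\nu^{|I|}$ and $\|F'_I[U]\|\le c|U|^2_{k+1}\nu^{|I|}$. This gives the first two bounds. The third follows from \eqref{eq:faa} and $2k\le q$.
\end{proof}

\begin{proposition}\label{prop:ODE}
If $k\ge1$ and $\|V\|_k\le K$, then $\|S_tg\|_k\le C\|g\|_k$ for all $g\in\cC^k_b(M)$ and $|t|\le T$.
\end{proposition}

\begin{proof}
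The flow is $\cC^k$, and it is global because $V$ is bounded and $M$ is complete. For $1\le j\le k$, Lemma~\ref{lem:lyap} gives $\cV_j(T^jz_t(y))\le e^{cK|t|}\cV_j(y)$. Now evaluate $(S_tg)^{(j)}=g^{(j)}\circ T^jz_t$ at simple points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order1}}
The error is at most $2\|g\|_0$, so we may assume $\eta\le1$. For any Markov operator $\Pi$,
\begin{equation}\label{eq:telescope}
\Pi^ng-S_{n\eta}g=\sum_{j=0}^{n-1}\Pi^j(\Pi-S_\eta)S_{(n-1-j)\eta}\,g .
\end{equation}
For $\Pi=Q$, Lemma~\ref{lem:SGDstep}(i) and Proposition~\ref{prop:ODE} bound each of the $n\le T/\eta$ summands by $C\eta^2\|g\|_2$.\qed

\section{SDEs on Complete Manifolds}\label{sec:SDE}

For $B\in\fX^1(M)$ and $H\in\tX^2(M)$, the equation
\begin{equation}\label{eq:SDE}
dX_t=B(X_t)\,dt+\int_\Xi H(X_t,\xi)\circ W(d\xi,dt),\qquad X_0=x,
\end{equation}
has a unique solution up to an explosion time $e(x)$, and It\^o's formula holds for $\cC^2$-functions \cite[Proposition~4.2]{GKR}. If there is no explosion, we write $P_tg(x)=\E[g(X_t(x))]$.

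We call an SDE \emph{smooth} if it has the form $dX=B\,dt+\sum_iH_i\circ dW^i$ with finitely many $\cC^\infty$ vector fields. In that case $\|H\|_k^2=\sup_M\sum_i|H_i|_k^2$. For smooth SDEs we use the following standard facts; see \cite{Elw,Kun} and \cite[Theorem~2.1]{Li94}. There is a version of the solution for which, almost surely, the sets $\{x:e(x)>t\}$ are open, $X_t$ maps them diffeomorphically onto open sets, and all spatial derivatives are jointly continuous. If $\cK$ is compact and $\inf_\cK e<\infty$, then $X_t(\cK)$ fails to stay in any compact set as $t\uparrow\inf_\cK e$. Finally, $T^kX_t(y)$ solves the Stratonovich equation with coefficients $B^{(k)}$ and $H_i^{(k)}$.

\subsection{Every complete manifold is regular}

\begin{lemma}\label{lem:complete}
Consider a smooth SDE with $\beta=\|B\|_1<\infty$ and $\kappa=\|H\|_2^2<\infty$. For each smooth curve $\gamma:[0,1]\to M$, almost surely $e(\gamma_s)=\infty$ for all $s$. Moreover, for each $t>0$ and each stopping time $\tau\le t$,
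\begin{equation}\label{eq:distance}
\E\bigl[d(X_\tau(x),x)^2\bigr]\le e^{1+(2\beta+6\kappa)t}\,(\beta^2t^2+6\kappa t).
\end{equation}
\end{lemma}

\begin{proof}
Let $X^\lambda$ solve the equation with coefficients $\lambda B$ and $\lambda H_i$. Together these form a smooth SDE on $M\times\R$ in which $\lambda$ stays constant. Let $\lambda\in[0,1]$. Under the flow of $(\lambda U,0)$, a tangent vector $(y,\mu)$ evolves by $\dot\mu=0$ and
\[
\frac{\nabla y}{dt}=\lambda\nabla_yU+\mu U,\qquad\frac{\nabla^2y}{dt^2}=\lambda^2\nabla^2U(U,y)+\lambda\nabla_{\nabla y/dt}U+\lambda\mu\nabla_UU .
\]
These vectors have norms at most $|U|_1(\|y\|+|\mu|)$ and $2|U|_2^2(\|y\|+|\mu|)$. The generator of the derivative flow, applied to $\|y\|^2$, is thus at most
\begin{multline*}
2\beta\|y\|(\|y\|+|\mu|)+3\kappa(\|y\|+|\mu|)^2\\
\le(t^{-1}+2\beta+6\kappa)\|y\|^2+(\beta^2t+6\kappa)\mu^2 .
\end{multline*}
Let $(\sigma_s,\lambda_s)_{s\in[0,1]}$ be a piecewise smooth curve in $M\times[0,1]$ with $\lambda_0=0$. At every time $r$, the image curve $s\mapsto X_r^{\lambda_s}(\sigma_s)$ starts at $\sigma_0$. Let $\tau_j$ be the first time at which it reaches distance $j$ from $\sigma_0$. It\^o's formula and Gronwall's inequality give
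\[
\E\bigl\|\partial_sX^{\lambda_s}_{\tau\wedge\tau_j}(\sigma_s)\bigr\|^2\le e^{1+(2\beta+6\kappa)t}\bigl(\|\dot\sigma_s\|^2+(\beta^2t^2+6\kappa t)\dot\lambda_s^2\bigr).
\]
Integrating in $s$, we bound the second moment of the length of the image curve uniformly in $j$. At time $\tau_j$ this length is at least $j$, so $\P(\tau_j\le t)\to0$. Closed balls in $M$ are compact, and hence almost surely no solution starting on $(\sigma,\lambda)$ explodes.

For the first claim, let $(\sigma,\lambda)$ run from $(\gamma_0,0)$ to $(\gamma_0,1)$ and then along $(\gamma,1)$. For \eqref{eq:distance}, take $(\sigma_s,\lambda_s)=(x,s)$ and let $j\to\infty$.
\end{proof}

\begin{proposition}\label{prop:reg}
Let $k\ge1$, $\|B\|_k\le K$ and $\|H\|_{k+1}\le K$. Then \eqref{eq:SDE} does not explode, \eqref{eq:distance} holds with $\tau=t$, and
\[
P_tg\in\cC_b^k(M),\qquad\|P_tg\|_k\le C\|g\|_k\qquad\text{for all }g\in\cC^k_b(M),\ t\le T.
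\]
In particular, $M$ has regularity $\alpha$ in the sense of \cite[Definition~4.3]{GKR} for every $\alpha\ge2$.
\end{proposition}

\begin{proof}
\emph{Step 1: smooth SDEs.} Let $1\le j\le k$. By Lemma~\ref{lem:lyap},
\[
\Bigl(B^{(j)}+\frac12\sum_iH_i^{(j)}H_i^{(j)}\Bigr)\cV_j\le C\cV_j .
\]
It\^o's formula, localization and Fatou's lemma yield
\begin{equation}\label{eq:moment}
\E\bigl[|g^{(j)}(T^jX_t(y))|^2\bigr]\le c\|g\|_j^2\,\E[\cV_j(T^jX_t(y))]\le C\|g\|_j^2\,\cV_j(y).
\end{equation}
Put $\Theta_j(y)=\E[g^{(j)}(T^jX_t(y))]$ and $\Theta_0=P_tg$. The integrand is almost surely continuous at any given $y$, so $\Theta_j$ is continuous by uniform integrability. Let $\sigma:[0,1]\to T^{j-1}M$ be a smooth curve. By Lemma~\ref{lem:complete}, $X_t$ is almost surely smooth near the projection of $\sigma$ to $M$. The fundamental theorem of calculus therefore applies pathwise, and by \eqref{eq:moment} we may take expectations:
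\begin{equation}\label{eq:FTC}
\Theta_{j-1}(\sigma_1)-\Theta_{j-1}(\sigma_0)=\int_0^1\Theta_j(\dot\sigma_s)\,ds .
\end{equation}
Thus $P_tg\in\cC^k(M)$ and $(P_tg)^{(j)}=\Theta_j$. The bound follows from \eqref{eq:moment} at simple points.

\emph{Step 2: approximation.} Since $L^2(\vartheta)$ is separable, there is a sequence of finite partitions of $\Xi$ whose conditional expectations converge strongly to the identity. For the atoms $\Xi_i$ of positive measure in the $m$th partition, put
\[
H_i=\vartheta(\Xi_i)^{-1/2}\int_{\Xi_i}H(\cdot,\xi)\,\vartheta(d\xi),\qquad W^i=\vartheta(\Xi_i)^{-1/2}\,W(\mathbf 1_{\Xi_i}).
\]
By the Cauchy--Schwarz inequality, $\sum_i|H_i|^2_l\le\int|H|_l^2\,d\vartheta$ for $l\le k+1$. A $\cC^l$ vector field can be approximated in $\|\cdot\|_l$ by smooth ones, by mollifying the pieces of a locally finite partition of unity. Applying this to $B$ and the $H_i$, we obtain smooth SDEs $(B^m,H^m)$ whose norms exceed the corresponding norms of $(B,H)$ by at most $1/m$. Locally uniformly, $B^m\to B$ with $k$ derivatives, and $H^m\to H$ in $L^2(\vartheta)$ with $k+1$ derivatives. For the latter we use that the derivatives of $H$ are continuous maps into $L^2(\vartheta)$, and that strong convergence of contractions is uniform on compact sets.

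Take any proper smooth embedding of $M$ into a Euclidean space and write the equations in It\^o form. The coefficients converge locally uniformly and the limits are locally Lipschitz. Hence $X^m\to X$ in probability, uniformly on bounded time intervals up to the exit from any ball. By \eqref{eq:distance}, $\P(\sup_{s\le T}d(X^m_s(x),x)\ge r)\le C/r^2$ for all $m$. So $X$ does not explode, and \eqref{eq:distance} with $\tau=t$ follows from Fatou's lemma.

In the embedding, the It\^o equation for $T^jX^m$, $j\le k$, is triangular. The equation for the component $I$ is affine in that component, with coefficients that are continuous functions of the base point and of the components $J\subsetneq I$. These functions involve at most $j$ derivatives of $B^m$ and $j+1$ derivatives of $H^m$, so they converge locally uniformly. Apply localization and Gronwall's inequality to one component after the other. This shows that, whenever $y^m\to y$, the variables $T^jX_t^m(y^m)$ converge in probability to the solution of the limiting triangular system started at $y$. By \eqref{eq:moment}, $\Theta^m_j(y^m)$ converges as well, to a limit that depends only on $y$. Hence $\Theta_j^m$ converges locally uniformly for each $j\le k$. We conclude that
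\begin{equation}\label{eq:convergence}
P_t^mg\to P_tg\quad\text{locally uniformly with $k$ derivatives},
\end{equation}
and the bound of Step~1 passes to the limit.
\end{proof}

\subsection{The Hessian of the semigroup for small noise}
To bound three derivatives of $P_tg$, Proposition~\ref{prop:reg} needs three derivatives of $B$ and four of $H$. For the norm $\|\cdot\|_{2,\eta}$ we can save one derivative on the small coefficients.

\begin{proposition}\label{prop:hessian}
Let $0<\eta\le1$ and $B=V+B'$, where $\|V\|_3\le K$, $\|B'\|_2\le K\eta$ and $\|H\|_3^2\le K\eta$. Then
\[
\|P_tg\|_{2,\eta}\le C\|g\|_3\qquad\text{for all }g\in\cC^3_b(M),\ t\le T.
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:reg} bounds $\|P_tg\|_2$, so it remains to bound $[P_tg]_\eta$. Approximate $V$, $B'$ and $H$ as in Step~2 above, keeping the hypotheses with $2K$ in place of $K$. By \eqref{eq:convergence} with $k=2$, we may assume that the SDE is smooth.

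\emph{Step 1: a modified second derivative.} By \eqref{eq:recursion},
\[
F_{12}[U]=\nabla_{y_{12}}U+\Lambda[U](y_2,y_1),\qquad\Lambda[U](v,w):=\nabla^2U(v,w)+R(U,v)w,
\]
and $\Lambda$ has type $2$. The tensor
\[
\Upsilon=\Lambda[B']+\frac12\sum_i\nabla_{H_i}\Lambda[H_i]
\]
satisfies $\|\Upsilon\|_0\le C\eta$. It is the part of the It\^o drift of the $12$-component whose derivative we cannot control, and we remove it. For $y\in T^2M$ let $Y_l(t)=TX_t(y_l)$, $l=1,2$, and
\[
\zeta_t=TX_t\int_0^t(TX_s)^{-1}\Upsilon(Y_2(s),Y_1(s))\,ds .
\]
This process starts at $0$ and solves the covariant equation
\[
\nabla\zeta=\bigl(\nabla_\zeta B+\Upsilon(Y_2,Y_1)\bigr)\,dt+\sum_i\nabla_\zeta H_i\circ dW^i .
\]
The generator of $(X,Y_1,Y_2,\zeta)$, applied to $\|y_1\|^4+\|y_2\|^4+\eta^{-2}\|\zeta\|^2$, is at most $C$ times this function. Hence
\begin{equation}\label{eq:zeta}
\E\|\zeta_t\|^2\le C\eta^2\qquad\text{if $y$ is simple}.
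\end{equation}
Let $\Phi_t(y)$ be obtained from $T^2X_t(y)$ by subtracting $\zeta_t$ from its $12$-component. The map $\Phi_t$ is defined and smooth over $\{e>t\}$. Since $F_{12}$ is affine in $y_{12}$, it is the flow of the smooth SDE on $T^2M$ with drift $B^{(2)}-\hat\Upsilon$ and noise fields $H_i^{(2)}$. Here the vector field $\hat\Upsilon$ moves only $y_{12}$, with velocity $\Upsilon(y_2,y_1)$.

\emph{Step 2: the derivative of $\Phi_t$.} The process $T\Phi_t$ on $T^3M$ has the generator
\[
\mathcal L=B^{(3)}-\hat\Upsilon^{(1)}+\frac12\sum_iH_i^{(3)}H_i^{(3)} .
\]
The lift $\hat\Upsilon^{(1)}$ moves only $y_{12}$ and $y_{123}$, with the velocities
\[
\Upsilon(y_2,y_1)\qquad\text{and}\qquad(\nabla_{y_3}\Upsilon)(y_2,y_1)+\Upsilon(y_{23},y_1)+\Upsilon(y_2,y_{13}).
\]
We claim that $\mathcal L\cV_3\le C\cV_3$. Expand $\mathcal L\cV_3$ using \eqref{eq:UV}, \eqref{eq:F} and \eqref{eq:Fprime}. As in Lemma~\ref{lem:lyap}, the terms that do not contain $\nabla^3B'$, $\nabla^4H_i$ or $\nabla\Upsilon$ add up to at most $C\cV_3$. The derivatives $\nabla^3B'$ and $\nabla^4H_i$ arise only from the partition of $\{1,2,3\}$ into singletons. For that partition, \eqref{eq:recursion} gives $\Lambda_\pi[U]=\nabla\Lambda[U]$. The remaining terms thus add up to $D\rho_{123}(\Omega(y_2,y_1))$, where
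\begin{align*}
\Omega&=\nabla_{y_3}\Lambda[B']+\frac12\sum_i\nabla^2_{H_i,y_3}\Lambda[H_i]-\nabla_{y_3}\Upsilon\\
&=\frac12\sum_i\Bigl(\nabla^2_{H_i,y_3}\Lambda[H_i]-\nabla^2_{y_3,H_i}\Lambda[H_i]-\nabla_{\nabla_{y_3}H_i}\Lambda[H_i]\Bigr)\\
&=\frac12\sum_i\Bigl(R(H_i,y_3)\cdot\Lambda[H_i]-\nabla_{\nabla_{y_3}H_i}\Lambda[H_i]\Bigr).
\end{align*}
The dot denotes the action of $R(H_i,y_3)$ on tensors as a derivation. By Lemma~\ref{lem:curv}, $\|\Omega\|\le c\|y_3\|\sum_i|H_i|_3^2$. Thus $\|\Omega(y_2,y_1)\|\le C\nu^3$, and the claim follows. As in \eqref{eq:moment}, we get
\begin{equation}\label{eq:third}
\E\bigl|g^{(3)}(T\Phi_t(y))\bigr|\le C\|g\|_3\qquad\text{for simple }y\in T^3M .
\end{equation}

\emph{Step 3: conclusion.} Put $\tilde\Theta(y)=\E[g^{(2)}(\Phi_t(y))]$. We have $g^{(2)}(y)=\nabla^2g(y_2,y_1)+y_{12}g$, so \eqref{eq:zeta} gives
\[
|\tilde\Theta(y)-\nabla^2P_tg(y_2,y_1)|\le C\eta\|g\|_1\qquad\text{for simple }y\in T^2M.
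\]
Let $\gamma:[0,1]\to M$ be a smooth curve with parallel unit vector fields $v_s,w_s$. Consider the curve $\sigma_s=(\gamma_s,v_s,w_s,0)$ of simple points in $T^2M$. As a tangent vector to $T^2M$, $\dot\sigma_s$ is $\|\dot\gamma_s\|$ times a simple point of $T^3M$. The argument for \eqref{eq:FTC}, together with \eqref{eq:third}, gives
\[
|\tilde\Theta(\sigma_1)-\tilde\Theta(\sigma_0)|\le C\|g\|_3\len(\gamma).
\]
The last two displays give the inequality that defines $[P_tg]_\eta$, with constant $C\|g\|_3$, for smooth curves. It extends to $\cC^1$-curves by approximation.
\end{proof}

\section{Order 2 Approximation on Every Complete Manifold}\label{sec:order2}

\begin{theorem}\label{thm:order2}
Let $K,T>0$. There is a constant $C=C(K,T)$ with the following property. Let $M$ be a complete, connected Riemannian manifold of any dimension. Let $\retr$ be $(3,K)$-uniform, $\|a\|_2\le K$ and $\fm_3\le K$. Assume that either
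\begin{enumerate}
\item[(i)] $\|V\|_3\le K$, $\|G\|_3\le K$ and $k=3$, or
\item[(ii)] $\|V\|_4\le K$, $\|G\|_2\le K$ and $k=4$.
\end{enumerate}
Then for every $\eta>0$ the solution of \eqref{eq:RSMF} does not explode, and for all $g\in\cC_b^k(M)$,
\[
\sup_{x\in M}\max_{n\eta\le T}\bigl|\E[g(Z_n^\eta(x))]-\E[g(X^\eta_{n\eta}(x))]\bigr|\le C\|g\|_k\,\eta^2 .
\]
\end{theorem}

Equation \eqref{eq:RSMF} is \eqref{eq:SDE} with $B=V+\eta B_1$ and $H=\sqrt\eta\,G$. The product rule and differentiation under the integral give $\|B_1\|_2\le C$ in case (i) and $\|B_1\|_1\le C$ in case (ii). In both cases they also give
\begin{equation}\label{eq:Abound}
\|Au\|_j\le C\|u\|_{j+2},\qquad j=0,1,2 .
\end{equation}
By Proposition~\ref{prop:reg} there is no explosion. From now on, $P_t$ is the semigroup of \eqref{eq:RSMF}. We first show that $P_\eta$ has the same expansion as $Q$.

\begin{lemma}\label{lem:SDEstep}
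Under the assumptions of Theorem~\ref{thm:order2}, let $0\le s\le\eta\le1$. Then
\begin{equation}\label{eq:PS}
\|P_su-S_su\|_0\le C\eta^j\|u\|_j,\qquad j=1,2.
\end{equation}
If $u\in\cC^2_b(M)$ and $Lu=w_2+\eta w_1$ with $w_j\in\cC^j_b(M)$, then
\begin{equation}\label{eq:PSA}
\|P_\eta u-S_\eta u-\eta^2Au\|_0\le C\eta^3\bigl(\|u\|_{2,\eta}+\|w_2\|_2+\|w_1\|_1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:distance} with $\kappa\le K^2\eta$, we have $\E[d(X_s(x),x)]\le C\eta$. Also $d(z_s(x),x)\le K\eta$. This proves \eqref{eq:PS} for $j=1$. It\^o's formula for $r\mapsto(S_{s-r}u)(X_r)$ gives, for every $s\ge0$,
\begin{equation}\label{eq:duhamel}
P_su-S_su=\eta\int_0^sP_rAS_{s-r}u\,dr .
\end{equation}
With \eqref{eq:Abound} and Proposition~\ref{prop:ODE}, this proves \eqref{eq:PS} for $j=2$.

For \eqref{eq:PSA}, start from the identities
\[
P_\eta u-u=\int_0^\eta P_sLu\,ds,\qquad S_\eta u-u=\int_0^\eta S_sVu\,ds .
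\]
They imply
\[
P_\eta u-S_\eta u-\eta^2Au=\int_0^\eta(P_s-S_s)(w_2+\eta w_1)\,ds+\eta\int_0^\eta(S_sAu-Au)\,ds .
\]
The first integral is controlled by \eqref{eq:PS}. For the second, note that the flow line from $x$ to $z_s(x)$ has length at most $K\eta$. Under parallel transport along it, $\nabla^2u$ and $\grad u$ change by at most $C\eta\|u\|_{2,\eta}$. The field $a-\nabla_VV$ changes by at most $C\eta$, and by Minkowski's inequality so does $G$ in $L^2(\vartheta)$. Hence $\|S_sAu-Au\|_0\le C\eta\|u\|_{2,\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order2}]
We may again assume $\eta\le1$.

\emph{Case} (i). Let $t\le T$ and $u=P_tg$. Proposition~\ref{prop:hessian} with $B'=\eta B_1$ gives $\|u\|_{2,\eta}\le C\|g\|_3$. Both $g$ and $u$ belong to $\cC^2_b(M)$. By It\^o's formula and bounded convergence we may differentiate $P_sP_tg=P_tP_sg$ at $s=0$, which gives
\[
Lu=P_tLg=P_t(Vg)+\eta P_t(Ag).
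\]
Proposition~\ref{prop:reg}, used with orders $2$ and $1$, shows that
\[
\|P_t(Vg)\|_2+\|P_t(Ag)\|_1\le C\|g\|_3 .
\]
Lemma~\ref{lem:SGDstep}(ii) and \eqref{eq:PSA} now yield $\|(Q-P_\eta)P_tg\|_0\le C\eta^3\|g\|_3$. The claim follows from
\[
Q^ng-P_{n\eta}g=\sum_{j=0}^{n-1}Q^j(Q-P_\eta)P_{(n-1-j)\eta}\,g .
\]

\emph{Case} (ii). Let $\Pi$ be either $Q$ or $P_\eta$. Apply Lemma~\ref{lem:SGDstep}, and Lemma~\ref{lem:SDEstep} with $w_2=Lu$ and $w_1=0$. For both choices of $\Pi$ we get
\[
\|(\Pi-S_\eta)u\|_0\le C\eta^2\|u\|_2,\qquad\|(\Pi-S_\eta-\eta^2A)u\|_0\le C\eta^3\|u\|_4 .
\]
The first bound, \eqref{eq:telescope} and Proposition~\ref{prop:ODE} give $\|\Pi^ju-S_{j\eta}u\|_0\le C\eta\|u\|_2$ for $j\eta\le T$. Put $\psi_j=AS_{(n-1-j)\eta}g$. By \eqref{eq:Abound} and Proposition~\ref{prop:ODE}, $\|\psi_j\|_2\le C\|g\|_4$. Inserting the second bound into \eqref{eq:telescope}, we find
\begin{align*}
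\Pi^ng&=S_{n\eta}g+\eta^2\sum_{j<n}\Pi^j\psi_j+O(\eta^2\|g\|_4)\\
&=S_{n\eta}g+\eta^2\sum_{j<n}S_{j\eta}\psi_j+O(\eta^2\|g\|_4),
\end{align*}
uniformly on $M$ and with constants that depend only on $K$ and $T$. The two leading terms in the last line do not depend on $\Pi$.
\end{proof}

Many objectives have unbounded gradients. For compact sets of initial points, the global bounds on the coefficients can be dropped.

\begin{corollary}\label{cor:local}
Let $\retr$ be any smooth retraction, and let $\tilde V\in\tX^3(M)$ have locally bounded third moments. Let $\cK\subset M$ be compact, and assume that $z_t(x)$ exists for all $x\in\cK$ and $t\in[0,T]$. Then, for every bounded $g\in\cC^3(M)$,
\[
\sup_{x\in\cK}\max_{n\eta\le T}\bigl|\E[g(Z_n^\eta(x))]-\E[g(X^\eta_{n\eta}(x))\mathbf 1_{\{n\eta<e(x)\}}]\bigr|=O(\eta^2).
\]
\end{corollary}

The condition on the flow holds whenever $V=-\grad f$ with $f$ bounded below, since then $\int_0^t\|\dot z_s\|^2ds\le f(x)-\inf f$.

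\begin{proof}
Here $\eta\le1$, and constants may depend on everything except $\eta$ and $x\in\cK$. Choose $\chi\in\cC_c^\infty(M)$ equal to $1$ on an open neighborhood $\mathcal O$ of $\bigcup_{0\le t\le T}z_t(\cK)$. Replace $\tilde V$ by $\chi\tilde V$ and $g$ by $\chi g$. This changes neither process before it leaves $\mathcal O$. By Remark~\ref{rem:support}, the results above apply to the new data. It thus suffices to show that each modified process leaves $\mathcal O$ by time $T$ with probability $O(\eta^2)$.

The set $\bigcap_{0\le t\le T}z_{-t}(\mathcal O)$ is an open neighborhood of $\cK$. Choose smooth functions $\psi,\bar\psi:M\to[0,1]$ that vanish near $\cK$, such that $\psi=1$ outside a compact subset of this neighborhood and $\bar\psi=1$ on the support of $\psi$. Put $u_t=S_{-t}\psi$ for $0\le t\le T$. Then $u_0=0$ on $\cK$, $u_t=1$ outside $\mathcal O$, $\|u_t\|_3\le C$ and $|Au_t|\le CS_{-t}\bar\psi$. For $x\in\cK$, we apply \eqref{eq:duhamel} and Theorem~\ref{thm:order1} to the functions $S_{-t}\bar\psi$ and obtain
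\[
\E|Au_t(X_t)|\le C\eta,\qquad\E|Au_{(j+1)\eta}(Z_j)|\le C\bar\psi(z_{-\eta}(x))+C\eta\le C\eta .
\]
Moreover, $(\partial_t+L)u_t=\eta Au_t$, and Lemma~\ref{lem:SGDstep}(ii) gives
\[
Qu_{(j+1)\eta}-u_{j\eta}=\eta^2Au_{(j+1)\eta}+O(\eta^3).
\]
Stopping $u_t(X_t)$ and $u_{j\eta}(Z_j)$ at the exit from $\mathcal O$ now bounds both exit probabilities by $C\eta^2$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Hyperbolic space}
Theorem~\ref{thm:order2} applies to $\mathbb H^d$ with $\retr=\exp$, and its constant depends neither on $d$ nor on the value of the curvature. This settles the case left open in \cite[Section~6.3]{GKR}.

For an objective with unbounded gradient, consider the Fr\'echet mean of a probability measure $\vartheta$ on $\mathbb H^d$ with finite third moment. Here $\tilde V(\cdot,\xi)=-\frac12\grad d(\cdot,\xi)^2$. In curvature $-1$, the function $r=d(\cdot,\xi)$ satisfies $\nabla^2r=\coth(r)(\langle\cdot,\cdot\rangle-dr^2)$. Hence $|\tilde V(\cdot,\xi)|_3\le C(1+r)$, and Corollary~\ref{cor:local} applies.

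\subsection{Statistical manifolds}
The univariate normal distributions with the Fisher metric form a complete manifold. Theorem~\ref{thm:order2} thus also covers the example in \cite[Section~6.4]{GKR}. Natural gradient descent in the global chart $(\mu,\log\sigma)$ uses the retraction $\retr_x(v)=x+v$. It is not of second order, because $\acc_x(v)^k=\sum_{i,j}\Gamma^k_{ij}(x)v^iv^j$. It falls under Corollary~\ref{cor:local}, with the additional drift $\frac\eta2a$ in \eqref{eq:RSMF}.

\subsection{Sharpness of the smoothness assumptions}
The next result concerns bounds whose constant depends only on the norms of the data, as in Theorem~\ref{thm:order2}. Accordingly, the examples depend on $\eta$. Their dimension is at most four, except in case (e) below, where it grows as $\eta\to0$.

\begin{theorem}\label{thm:sharp}
Suppose that $(k_1,k_2,k_3)\in\N_0^3$ dominates neither $(3,3,3)$ nor $(4,2,4)$ componentwise. Then there are $K,c>0$ with the following property. For every large even $n$ there are a complete manifold $M$, a point $x\in M$, a finite set $\Xi$ and smooth data $V=-\grad f$, $G$, $g$ such that
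\[
\max\{\|V\|_{k_1},\|G\|_{k_2},\|g\|_{k_3},\fm_3\}\le K
\]
and, for $\retr=\exp$ and $\eta=1/n$,
\[
\bigl|\E[g(Z_n^\eta(x))]-\E[g(X_1^\eta(x))]\bigr|\ge c\,\eta^{11/6}.
\]
\end{theorem}

\begin{proof}
One of the following holds:
\begin{gather*}
\text{(a) }k_3\le2,\qquad\text{(b) }k_1\le2,\qquad\text{(c) }k_2\le1,\\
\text{(d) }k_2=2,\ k_3=3,\qquad\text{(e) }k_1=3,\ k_2=2 .
\end{gather*}
In each case we confine RSGD to a lattice and perturb the data between the lattice points, where only the diffusion goes.

Let $N=1$ in cases (a)--(d) and $N=n/2$ in case (e). Put
\[
\ell=(\eta^2/N)^{1/3},\qquad\eps=\ell\sqrt N,\qquad p=1-N\eta\ge\tfrac12 .
\]
Thus $\eps=\ell=\eta^{2/3}$ in (a)--(d), and $\eps=2^{-1/6}\eta^{1/2}$ in (e). Let $\xi=(\xi',\xi'')\in\R^N\times\R$ take each value $(\pm\ell\eta^{-1}e_i,0)$ with probability $\eta/2$, and each value $(0,\pm1)$ with probability $p/2$. Then $\xi$ is centered and $\E|\xi|^3=1+p\le2$. In \eqref{eq:RSMF}, the components $\xi'$ and $\xi''$ produce the noises $\ell w_t$ and $\sqrt{p\eta}\,w_t'$, with independent standard Brownian motions $w$ in $\R^N$ and $w'$ in $\R$. Define
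\[
h(y)=\frac1N\sum_{i=1}^N\bigl(1-\cos(2\pi y_i/\ell)\bigr),\qquad y\in\R^N .
\]
Then $h$ and $Dh$ vanish on $\ell\Z^N$, and $\|D^jh\|\le C\eps^{-j}$ for $j\le2$. Moreover,
\[
m(t):=\E[h(\ell w_t)]=1-e^{-2\pi^2t},\qquad\bar m:=\int_0^1m(t)\,dt>0 .
\]
All processes start at the origin, and all constants are independent of $n$.

(a) Take $M=\R$, $V=0$, $G=\xi'$ and $g=\eps^2h$. Then $Z_n\in\ell\Z$ and $X_1=\ell w_1$. The error is $m(1)\eps^2=m(1)\eta^{4/3}$.

(b) Take $M=\R$, $V=\eps^2h$, $G=\xi'$ and $g=\sin$. RSGD is a symmetric random walk on $\ell\Z$, so $\E[g(Z_n)]=0$. The RSMF has drift $\eps^2h+O(\eps^3)$. Hence $X_t=\ell w_t+O(\eps^2)$, and then
\[
X_1=\ell w_1+\eps^2\int_0^1h(\ell w_t)\,dt+O(\eps^3).
\]
It follows that $\E[g(X_1)]=\bar m\eps^2+O(\eps^3)\sim\bar m\eta^{4/3}$.

(c) Take $M=\R^2$ with coordinates $(y,u)$, and
\[
V=0,\qquad G=\xi'\partial_y+\xi''(1+\eps h(y))\partial_u,\qquad g=1-\cos u .
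\]
The $y$-coordinate of RSGD stays in $\ell\Z$, so
\[
\E[g(Z_n)]=1-\bigl(1-p(1-\cos\eta)\bigr)^n=p\eta/2+O(\eta^2).
\]
Given $w$, the $u$-coordinate of $X_1$ is centered Gaussian with variance $p\eta\int_0^1(1+\eps h(\ell w_t))^2dt$. The error is therefore asymptotic to $\bar m\eta\eps=\bar m\eta^{5/3}$.

(d) and (e). Take $M=\R^N\times\R^3$ with coordinates $(y,u,r,v)$ and the metric
\[
|dy|^2+e^{2\omega}du^2+dr^2+dv^2,\qquad\omega=\eps^2h(y)\sin(r/\eps).
\]
For $j\le2$ we have $\|D^j\omega\|\le C\eps^{2-j}$ and $\|D^j\partial_r\omega\|\le C\eps^{1-j}$. The metric is uniformly equivalent to the Euclidean one, hence complete. Its Christoffel tensor is
\[
\Gamma=(d\omega\otimes du+du\otimes d\omega)\,\partial_u-e^{2\omega}du^2\,\grad\omega,
\]
so $\Gamma$ and $D\Gamma$ are bounded in operator norm. Consequently, the norm $\|\cdot\|_2$ of a tensor field of fixed rank is at most $C$ times its Euclidean $\cC^2_b$-norm. In particular, $G=\xi'\cdot\partial_y+\xi''\partial_u$ satisfies $\|G\|_2\le C$. For a function $\varphi$ of $(r,v)$ alone,
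\begin{equation}\label{eq:warped}
\nabla^2\varphi=D^2\varphi+e^{2\omega}\,\partial_r\omega\,\partial_r\varphi\,du^2 .
\end{equation}
With $\delta=\eps^{1/3}$, we choose
\[
\text{(d)}\quad f=0,\ \ g=\sin r,\qquad\qquad\text{(e)}\quad f=-\delta^4\sin(r/\delta)\sin(v/\delta),\ \ g=\sin v .
\]
In (d), \eqref{eq:warped} gives $\|g\|_3\le C$. In (e), the form $dv$ is parallel, so $\|g\|_k\le1$ for all $k$. Furthermore, $f$ has bounded Euclidean derivatives up to order $4$, and $\|D^j\partial_rf\|\le C\delta^{3-j}\le C\eps^{1-j}$. By \eqref{eq:warped}, $\nabla^2f$ is bounded in the Euclidean $\cC^2_b$-norm, and thus $\|V\|_3\le C$.

Lines in the $y$-directions are geodesics. On $\mathcal S=\{y\in\ell\Z^N,\ r=v=0\}$ we have $\grad\omega=0$, so the $u$-lines in $\mathcal S$ are geodesics too. Since $V=0$ on $\mathcal S$ and only one of $\xi',\xi''$ is non-zero at each step, RSGD never leaves $\mathcal S$. Hence $g(Z_n)=0$.

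In coordinates, the RSMF has the generator
\[
V-\frac\eta2(DV)V+\frac{\ell^2}2\Delta_y+\frac{p\eta}2\bigl(\partial_u^2+e^{2\omega}\grad\omega\bigr).
\]
Thus $y_t=\ell w_t+O(\eta\eps)$ and $h(y_t)=h(\ell w_t)+O(\eta)$ for $t\le1$. The pair $(r_t,v_t)$ solves
\[
(\dot r,\dot v)=V-\frac\eta2(DV)V+\Bigl(\frac{p\eta\eps}2e^{2\omega}h(y)\cos(r/\eps),\,0\Bigr).
\]
Since $\|V\|\le C\delta^2(|r|+|v|)$, Gronwall's inequality gives $|r_t|+|v_t|\le C\eta\eps$. Inserting this into the equation, we obtain
\[
r_t=\frac{p\eta\eps}2\Bigl(\int_0^th(\ell w_s)\,ds+o(1)\Bigr),
\]
uniformly in $t\le1$ and in the Brownian path. In (d) it follows that $\E[g(X_1)]\sim\frac12\bar m\eta^{5/3}$. In (e), the $v$-component of $V$ along the path is $\delta^3\sin(r/\delta)\cos(v/\delta)=\delta^2r(1+o(1))$. Hence
\[
\E[g(X_1)]\sim\frac{p\eta\eps\delta^2}2\int_0^1\!\!\int_0^tm(s)\,ds\,dt .
\]
Since $\eta\eps\delta^2=\eta\eps^{5/3}$, this is a positive multiple of $\eta^{11/6}$.
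\end{proof}

\begin{remark}
The rate and the moment assumption in Theorem~\ref{thm:order2} are sharp as well. On $\R$, take $V=0$ and $G=\xi$. If $\xi$ is bounded and centered with $\E[\xi^3]\ne0$, the error at time $1$ for $g=\sin$ is asymptotic to $\frac16|\E[\xi^3]|\eta^2$. Next let $2\le s<3$, and let $\xi$ take each value $\pm2\pi/\eta$ with probability $\eta^s/2$ and vanish otherwise. Then $\E|\xi|^s=(2\pi)^s$, while the error for $g=\cos$ is $1-\exp(-2\pi^2\eta^{s-1})$.
\end{remark}

\appendix

\section{Notation}\label{sec:notation}

We write $\nabla$ for the Levi-Civita connection, $d$ for the distance, and $\len(\gamma)$ and $\Par_\gamma$ for the length of a curve and the parallel transport along it. The symbol $D$ denotes derivatives in linear spaces. A tangent vector $v$ acts on functions by $vu=\langle\grad u,v\rangle$. In $\nabla^j\mathsf T$ the last derivative taken occupies the first argument. Thus $\nabla^2_{v,w}\mathsf T=\nabla_v\nabla_w\mathsf T-\nabla_{\nabla_vw}\mathsf T$, and the curvature is given by $\nabla^2_{v,w}-\nabla^2_{w,v}=R(v,w)$.

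All tensors are measured in the operator norm of multilinear maps. For a function or tensor field $\mathsf T$ of class $\cC^k$,
\[
|\mathsf T|_k(x)=\max_{0\le j\le k}\|\nabla^j\mathsf T(x)\|,\qquad\|\mathsf T\|_k=\sup_{x\in M}|\mathsf T|_k(x).
\]
The space of $\cC^k$ vector fields is $\fX^k(M)$. The spaces $\cC^k_b(M)$ and $\fX^k_b(M)$ consist of the functions and vector fields of class $\cC^k$ with finite norm $\|\cdot\|_k$.

As in \cite{GKR}, $\tX^k(M)$ consists of the measurable random vector fields $H$ such that $H(\cdot,\xi)\in\fX^k(M)$ for almost every $\xi$ and $\int_\Xi\sup_\cK|H(\cdot,\xi)|_k^2\,\vartheta(d\xi)<\infty$ for every compact $\cK$. For such fields we put
\[
\|H\|_k^2=\sup_{x\in M}\int_\Xi|H(\cdot,\xi)|_k^2(x)\,\vartheta(d\xi),
\]
and $\tX_b^k(M)$ is the subspace on which this norm is finite. A hypothesis of the form $\|\cdot\|_k\le K$ includes membership in the corresponding space.

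\begin{thebibliography}{99}

\bibitem{BLST} K.~Bharath, A.~Lewis, A.~Sharma and M.~V.~Tretyakov, \emph{Sampling and estimation on manifolds using the Langevin diffusion}, arXiv:2312.14882.

\bibitem{Bon} S.~Bonnabel, \emph{Stochastic gradient descent on Riemannian manifolds}, IEEE Trans. Automat. Control 58 (2013), 2217--2229.

\bibitem{Bth} Y.~Bonthonneau, \emph{Long time quantum evolution of observables on cusp manifolds}, arXiv:1411.5083.

\bibitem{BDE} C.-E.~Br\'ehier, M.~Dambrine and N.~En-Nebbazi, \emph{Error analysis for stochastic gradient optimization schemes using modified equations}, arXiv:2411.05538.

\bibitem{CLNY} S.~Cerrai, Q.~Li, A.~Nair and J.~Yoon, \emph{Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces}, arXiv:2604.10860.

\bibitem{Dri} B.~K.~Driver, \emph{On truncated logarithms of flows on a Riemannian manifold}, arXiv:1810.02414.

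\bibitem{Elw} K.~D.~Elworthy, \emph{Stochastic Differential Equations on Manifolds}, Cambridge University Press, 1982.

\bibitem{FGLLL} Y.~Feng, T.~Gao, L.~Li, J.-G.~Liu and Y.~Lu, \emph{Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation}, Commun. Math. Sci. 18 (2020), 163--188.

\bibitem{FLL} Y.~Feng, L.~Li and J.-G.~Liu, \emph{Semigroups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations}, Commun. Math. Sci. 16 (2018).

\bibitem{GKK} B.~Gess, S.~Kassing and V.~Konarovskyi, \emph{Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent}, J. Mach. Learn. Res. 25 (2024).

\bibitem{GKR} B.~Gess, S.~Kassing and N.~Rana, \emph{Stochastic modified flows for Riemannian stochastic gradient descent}, SIAM J. Control Optim. 62 (2024), 3288--3314. Numbering as in arXiv:2402.03467.

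\bibitem{Kun} H.~Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{LTE17} Q.~Li, C.~Tai and W.~E, \emph{Stochastic modified equations and adaptive stochastic gradient algorithms}, Proc. ICML, 2017.

\bibitem{LTE19} Q.~Li, C.~Tai and W.~E, \emph{Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations}, J. Mach. Learn. Res. 20 (2019).

\bibitem{Li94} X.-M.~Li, \emph{Strong $p$-completeness of stochastic differential equations and the existence of smooth flows on noncompact manifolds}, Probab. Theory Related Fields 100 (1994), 485--511.

\bibitem{Li16} X.-M.~Li, \emph{Limits of random differential equations on manifolds}, Probab. Theory Related Fields 166 (2016); arXiv:1501.04793.

\bibitem{NS} D.~Nguyen and S.~Sommer, \emph{Second-order differential operators, stochastic differential equations and Brownian motions on embedded manifolds}, arXiv:2406.02879.

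\bibitem{NK} M.~Nickel and D.~Kiela, \emph{Poincar\'e embeddings for learning hierarchical representations}, Adv. Neural Inf. Process. Syst. 30 (2017).

\bibitem{OLY} M.~Oprea, Q.~Li and Y.~Yang, \emph{Stochastic gradient descent over $\mathcal P_2$}, arXiv:2609.13343.

\bibitem{TT} D.~Talay and L.~Tubaro, \emph{Expansion of the global error for numerical schemes solving stochastic differential equations}, Stochastic Anal. Appl. 8 (1990), 483--509.

\bibitem{Yano} K.~Yano, \emph{The Theory of Lie Derivatives and Its Applications}, North-Holland, 1957.

\bibitem{ZS} Z.~Zhan and M.~Sugiyama, \emph{Riemannian Langevin dynamics: strong convergence of geometric Euler--Maruyama scheme}, arXiv:2603.03626.

\end{thebibliography}

\end{document}
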